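# ORDERED UPWIND METHODS FOR SECOND-ORDER EQUATIONS: CAUSALITY AND MEAN CONVEX MEAN CURVATURE FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dijkstra-like methods are usually regarded as tools for first-order equations. We show that a static equation $E(x,\nabla u,D^2u)=0$, with $E$ continuous for $\nabla u\neq0$, has a local, monotone, causal, and consistent discretization on Cartesian grids if and only if it describes a front whose speed is a nondecreasing function of its second fundamental form. In particular, no uniformly elliptic equation has one.

We then construct an Ordered Upwind Method for the basic second-order example: the arrival time of mean curvature flow starting from the boundary of a smooth, bounded, strictly mean convex domain in $R^d$. On a grid with spacing $h$ and $M$ nodes, the method updates each node at most twice and uses $O(M\log M)$ arithmetic operations. Its error is $O(h\log(1/h))$ at every node, including those at neck pinches and all other singularities. The constants depend on the domain.

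**Key words.** ordered upwind methods, fast marching methods, causality, mean curvature flow, arrival time, error estimates

**AMS subject classifications.** 65N06, 65N12, 65N15, 53E10, 49L25

## 1. Introduction.

The subject of this paper is the noniterative solution of static second-order problems

$$E(x,\nabla u,D^2u)=0\ \text{ in }\Omega\subset R^d,\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$

where $d\ge2$, and above all of

$$-|\nabla u|\,\operatorname{div}\frac{\nabla u}{|\nabla u|}=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{2}$$

Whenever (2) is discussed, we assume that $\Omega$ is bounded and that $\partial\Omega$ is smooth with positive mean curvature. The viscosity solution $u(x)$ is then the time at which $\partial\Omega$, moving by mean curvature, arrives at $x$ [13]. For $d\ge3$ this front can pinch off and change topology, and its speed is unbounded.

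Let $X=hZ^d$, and let $M$ be the number of nodes in $\Omega$. Following Sethian and Vladimirsky [22], we call a method *single-pass* if the number of updates per node is bounded independently of $M$. Their Ordered Upwind Methods (OUMs) solve convex equations $|\nabla u|F(x,\nabla u/|\nabla u|)=1$ in this way in $O(M\log M)$ operations. They close by proposing an extension to stochastic control and, more broadly, to nonlinear problems in which information travels in a definite direction. Second derivatives appear to be an obstruction, since they couple a node to its neighbors on all sides.

In section 2 we determine when the obstruction is real. Equation (1) has a local, monotone, causal, consistent scheme exactly when it can be written, in the sense of Theorem 2.2, as

$$|\nabla u|\,F\Big(x,\frac{\nabla u}{|\nabla u|},A\Big)=1,$$

where $A$ is the second fundamental form of the level set and $F$ is nondecreasing in $A$. This result concerns the existence of a scheme and gives no bound on cost or error.

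The rest of the paper supplies such bounds for (2). Section 3 collects the properties of the arrival time and constructs a barrier for the linearized equation. In section 4 we describe the method. Its stencil has radius of order $\sqrt h$, but an update reads only $O(\log M)$ values, located by bisection. In section 5 we prove the main result, Theorem 5.6: the method is single-pass, costs $O(M\log M)$ operations, and its output $U$ satisfies

$$\max_{X\cap\Omega}|U-u|\le C\,h\log(1/h).$$

Nothing is assumed about the singularities of the flow.

## 2. Causality for second-order equations.

### 2.1. Earlier methods.

Dijkstra-like Eikonal solvers are due to Tsitsiklis [24] and Sethian [21]. They were extended to anisotropic problems in [22, 18, 19] and to certain stochastic shortest path problems in [25]. Narrow band iterations also achieve quasi-linear cost for noncausal schemes, including those for nonconvex Hamiltonians [20]. The PDEs in these works are of first order.

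Equation (2) has a representation by controlled diffusions tangent to the front [4, 23], which leads to semi-Lagrangian schemes that average over tangent directions [7]. It also has a min–max representation [9, 16], discretized for the planar stationary problem in [8]. The planar min–max formula looks only at smaller values, so an ordered evaluation is natural there. In that case, however, the front stays smooth and convex until it vanishes. Convex hull peeling is another ordered process whose limit is a curvature flow of convex sets [6]; see also the schemes in [5].

Kohn and Serfaty [16] estimate the error of their game when $u\in C^3$. For time-stepping schemes past singularities, see the low-order bounds in [11] and the convergence theorem in [14]. We know of no earlier single-pass method for (2) that is proved to converge through neck pinches.

### 2.2. Which equations have causal schemes?

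A *jet* is a pair $J=(p,Y)$, where $p\ne0$ and $Y$ is a symmetric matrix. Put

$$q_J(z)=p\cdot z+\tfrac12Y[z,z],\qquad \nu=p/|p|,\qquad P=I-\nu\otimes\nu,\qquad A(J)=-PYP/|p|.$$

The level sets of $q_J$ pass the origin with normal $\nu$, speed $1/|p|$, and second fundamental form $A(J)$. Inequalities between such forms are understood on $\nu^\perp$. Let $E(x,J)$ be continuous, with $E>0$ corresponding to strict supersolutions.

**Definition 2.1.** A *scheme* assigns to each $h$, node $x\in\Omega$, and grid function $U$ a value $\Lambda_h[U](x)\in[-\infty,\infty]$. It is required to be *local*: this value depends only on $U$ within distance $r_h$ of $x$, where $r_h\to0$. The scheme is

- *monotone* if $U\le U'$ implies $\Lambda_h[U]\le\Lambda_h[U']$;
- *causal* if, for every $t$, the truth of "$\Lambda_h[U](x)\le t$" depends only on $\min(U,t)$;
- *consistent* if, for every compact set of pairs $(x,J)$ on which $E\ne0$ and all small $h$, the inequality $\Lambda_h[t+q_J(\cdot-x)](x)\le t$ is equivalent to $E(x,J)>0$, for all $t$ and all pairs in the set with $x\in X$.

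Monotonicity and causality are the standard hypotheses for Dijkstra-like decoupling of the system $U=\Lambda_h[U]$; see [19].

**Theorem 2.2** (Characterization of causal equations). *A monotone, causal scheme consistent with $E$ exists if and only if there is a function $F(x,\nu,A)\in[0,\infty]$, nondecreasing in $A$, such that*

$$E(x,J)>0\Rightarrow|p|F(x,\nu,A(J))\ge1,\qquad E(x,J)<0\Rightarrow|p|F(x,\nu,A(J))\le1.\tag{3}$$

*Proof.* (i) Suppose that the scheme exists. We first note the following.

$(*)$ *If $\Lambda_h[q_J(\cdot-x)](x)\le0$, and $q_{J'}(z)\le q_J(z)$ for all $z\in X$ with $|z|\le r_h$ and $q_J(z)<0$, then $\Lambda_h[q_{J'}(\cdot-x)](x)\le0$.*

Indeed, causality allows us to replace $q_J$ by $\max(q_J,q_{J'})$, and then monotonicity applies.

Let $F(x,\nu,A)$ be the supremum of $1/|p|$ over jets with normal $\nu$, $A(J)\le A$, and $E(x,J)>0$, with $\sup\emptyset=0$. This function is nondecreasing and satisfies the first implication in (3). If the second fails at $J'=(p',Y')$, there is a jet $J$ with

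$$E(x,J)>0>E(x,J'),\qquad p'=\lambda p,\quad\lambda>1,\qquad A(J)\le A(J').$$

By continuity we may make the last inequality strict. Then $Y'-\lambda Y$ is negative definite on $\nu^\perp$. Since $(p\cdot z)^2\le2q_J^2+C|z|^4$, for small $z$ we get

$$q_{J'}-\lambda q_J\le C(p\cdot z)^2-c|z|^2\le2Cq_J^2 .$$

Hence $q_{J'}\le q_J$ wherever $z$ is small and $q_J<0$. At nodes near $x$, $(*)$ contradicts consistency.

(ii) Suppose that (3) holds and $E(x,J)>0>E(x,J')$. We claim that there are arbitrarily small $z$ with

$$q_J(z)<\min\{0,q_{J'}(z)\}.\tag{4}$$

Unless $p'=\lambda p$ with $\lambda\ge1$, some $v$ satisfies $p\cdot v<\min\{0,p'\cdot v\}$, and we take $z=\epsilon v$.

In the remaining case $A(J)\le A(J')$ is impossible. Otherwise (3), applied to $J$ and to $(1+\epsilon)J'$ with small $\epsilon>0$, would give $1\ge1+\epsilon$. So $(Y'-\lambda Y)[v,v]=2\gamma>0$ for some $v\perp p$. Take $z=\epsilon v+c\epsilon^2p$, with $c$ chosen so that $q_J(z)=-\gamma\epsilon^2/(2\lambda)+O(\epsilon^3)$. Then $q_{J'}(z)=\gamma\epsilon^2/2+O(\epsilon^3)$, which proves the claim.

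Exhaust $\{E\ne0\}$ by compact sets $K_m\subset\operatorname{int}K_{m+1}$. By compactness, a finite set $Z_m\subset B(0,1/m)$ contains a solution of (4) for all $(x,J),(x,J')\in K_m$ with $E(x,J)>0>E(x,J')$, and the margin in (4) exceeds some $2\gamma_m>0$. For $h\le h_m$, rounding $Z_m$ to $X$ leaves a margin greater than $\gamma_m$. Take $h_m\downarrow0$. For $h_{m+1}<h\le h_m$, using the rounded set, define

$$\Lambda_h[U](x)=\inf_{\substack{J:\ (x,J)\in K_m\\E(x,J)>0}}\ \ \max_{\substack{z\in Z_m\\ q_J(z)<-\gamma_m}}\{U(x+z)-q_J(z)\},$$

with $\inf\emptyset=\infty$ and $\max\emptyset=-\infty$. This scheme is monotone, and it is consistent by the choice of $Z_m$. It is causal because a maximum smaller than $t+\gamma_m$ involves only values $U(x+z)<t$. ∎

Part (i) is close in spirit to the derivation of geometric equations from contrast invariance in [1]. The formula in part (ii) resembles the games in [17].

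*Remark* 2.3 (A comment on stochastic control). If $E$ is uniformly elliptic, adding multiples of $p\otimes p$ to $Y$ produces both signs of $E$ without changing $A$. Then (3) forces $|p|F(x,\nu,A)=1$ for every value of $|p|$, which is impossible. Thus nondegenerate noise, however weak, rules out the schemes of Theorem 2.2. Equation (2), where $E=-\operatorname{tr}(PY)-1$, satisfies (3) with $F=(\operatorname{tr}A)_+$.

*Remark* 2.4 (A comment on the stencil radius). Let $r_h\ge h$ and $s\ge2r_h^2/h$. Put

$$p=s\,\big(h/(2r_h),0,\dots,0,1\big),\qquad q_J=p\cdot z-z_1^2,\qquad q_{J'}=2p\cdot z.$$

For (2) we have $E(J)\ge3/5$ and $E(J')=-1$. Every $z\in X$ with $|z|\le r_h$ satisfies $|p\cdot z|\ge sh|z_1|/(2r_h)\ge z_1^2$, so $q_J(z)<0$ implies $q_{J'}(z)\le q_J(z)$. By $(*)$, no monotone causal scheme treats both jets correctly. For such schemes, fronts of speed about $1/s$ therefore require a radius of order at least $\sqrt{sh}$.

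## 3. The arrival time of mean curvature flow.

### 3.1. Statement of problem.

Put $n=d-1$, and let $H$ be the sum of the principal curvatures. The method uses two numbers determined by the initial surface:

- a bound $\bar s\ge\max_{\partial\Omega}1/H$;
- a number $\Upsilon\ge1$ such that each point of $\partial\Omega$ has interior and exterior tangent balls of radius $1/(\Upsilon H)$.

The second plays the part of the anisotropy coefficient in [22]. From now on, $c$ and $C$ denote positive constants depending only on $\Omega,\bar s,\Upsilon$.

For a function $\phi$ with $\nabla\phi\neq0$, let $P_\phi$ be the projection onto $\nabla\phi^\perp$, and set

$$T_\phi=P_\phi D^2\phi\,P_\phi,\qquad \mathcal H[\phi]=-\operatorname{tr}T_\phi .$$

Equation (2) reads $\mathcal H[u]=1$. We write $s=|\nabla u|$ and call $x$ *regular* if $s(x)>0$.

### 3.2. Properties of the arrival time.

We use the following published results.

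**(P1)** The function $u$ is $C^{1,1}$ and is smooth at regular points. These form a set of full measure that contains a neighborhood of $\partial\Omega$. At regular points the level sets have $H=1/s$ and $|\nabla^jA|\le C(j)H^{j+1}$ for all $j\ge0$. See [10, Theorem 0.2, (1.7), Corollary 1.12] and [15, Theorem 1.8].

**(P2)** The tangent ball condition persists for all time, so $\|T_u\|\le\Upsilon$ at regular points. See [2] and [15, Theorem 1.5].

**(P3)** Let $x_j$ be regular points with $s(x_j)\to0$. After parabolic rescaling about $(x_j,u(x_j))$ by the factor $1/s(x_j)$, a subsequence of the flows converges smoothly on compact subsets of $R^d\times(-\infty,0]$ to a flow with convex time slices [15, Theorem 1.12].

**(P4)** Every convex ancient mean curvature flow has a concave arrival time [3, Proposition 3.2].

**(P5)** If $u\ge m$ on a closed ball $B(x,\delta)\subset\Omega$, then $u(z)\ge m+(\delta^2-|z-x|^2)/(2n)$ there. This is comparison with a shrinking sphere [13].

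We have $\nabla u=\nu/H$, and differentiation along $\nu$ is $H^{-1}$ times the time derivative along the flow. By the evolution equations, $D^ju$ is therefore a polynomial in $\nu$, $1/H$, $A$, and the derivatives of $A$, homogeneous of degree $2-j$ in length. Thus (P1) gives

$$\|D^ju\|\le C_j\,s^{2-j}\qquad(j\ge2).\tag{5}$$

Extend $u$ smoothly to a neighborhood $\Omega'$ of $\overline\Omega$, with $u<0$ and $s\ge c$ outside $\overline\Omega$, so that (5) still holds. We take $C_2\ge1$. Note that $s$ is comparable to $s(x)$ on $B(x,cs(x))$.

**Lemma 3.1** (Almost concavity). *For every $\epsilon>0$ there is $\rho>0$ such that $D^2u\le\epsilon I$ wherever $0<s\le\rho$.*

*Proof.* Otherwise there are points $x_j$ with $s_j=s(x_j)\to0$ at which $D^2u$ has an eigenvalue above $\epsilon$. By (5), a subsequence of the functions $(u(x_j+s_jz)-u(x_j))/s_j^2$ converges smoothly near $0$ to a function $u_\infty$ with $u_\infty(0)=0$ and $|\nabla u_\infty(0)|=1$. Where $u_\infty<0$, it is the arrival time of the limit flow in (P3). By (P4), $D^2u_\infty\le0$ there. By continuity this also holds at $0$, a contradiction. ∎

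At regular points, with $P=P_u$, the linearization of $-\mathcal H$ at $u$ is

$$Lw=\operatorname{tr}(PD^2w)+\beta\cdot\nabla w,\qquad \beta=-2PD^2u\,\nabla u/s^2,\qquad|\beta|\le2C_2/s.$$

It obeys the chain rule $Lg(w)=g'(w)Lw+g''(w)|P\nabla w|^2$.

**Lemma 3.2.** *At regular points of $\Omega$ we have $Lu=-1$ and $Ls\ge1/(ns)$. Moreover, $s\le\bar s$ in $\Omega$.*

*Proof.* The first identity holds because $\beta\perp\nabla u$. Differentiating (2) gives $L\,\partial_iu=0$. The Hessian of $p\mapsto|p|$ is $P/|p|$, so

$$Ls=\operatorname{tr}(T_u^2)/s\ge(\operatorname{tr}T_u)^2/(ns)=1/(ns).$$

In particular, $s$ has no positive interior maximum. ∎

### 3.3. A logarithmic barrier.

The truncation error of our method is of order $h/s^2$. To control it we need a function of logarithmic size with $Lw\ge c/s^2$. The obvious candidate gives $L\log s=(\operatorname{tr}T_u^2-|P\nabla s|^2)/s^2$, whose sign is unclear. We use a sup-convolution to replace $s$ by a comparable function that varies slowly along the front.

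**Lemma 3.3** (Logarithmic barrier). *There is a function $w$ on the regular points of $\Omega'$ such that $|w-\log s|\le C_w$ for a constant $C_w$, and the following holds. For every regular $x\in\Omega$ there is a smooth function $w_x\le w$ on $B(x,cs(x))$ with $w_x(x)=w(x)$ and*

$$Lw_x(x)\ge c\,s(x)^{-2},\qquad \|D^jw_x\|\le C\,s(x)^{-j}\quad(1\le j\le4).\tag{6}$$

*Proof.* Fix $\epsilon\in(0,1)$ so small that

$$\tfrac12\big(1-(n+2)\epsilon^2\big)-\epsilon^2(1+2nC_2^2)^2\ge\tfrac14,\tag{7}$$

and put $\lambda=2nC_2\epsilon$. By Lemma 3.1, choose $\rho$ such that $D^2u\le\frac12\epsilon^2I$ almost everywhere on $\{s\le\rho\}$, and such that this set lies in $\Omega$ at distance more than $\rho$ from $\partial\Omega$. Let $\rho'=\rho/(2C_2)$ and $\rho_1=\epsilon^2\rho'/4$. For $0<s(x)<\rho_1$ define

$$Q_y(x)=u(y)-u(x)-\tfrac12\epsilon^2|y-x|^2,\qquad Q(x)=\max_{|y-x|\le\rho'}Q_y(x),\qquad S=\sqrt Q+\lambda s .$$

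Fix such an $x$, and write $s=s(x)$ and $R=\sqrt{Q(x)}$. The ball $B(x,\rho')$ lies in $\{|\nabla u|\le\rho\}$, so $y\mapsto Q_y(x)$ is strongly concave there with modulus $\epsilon^2/2$. At $y=x$ it vanishes and has gradient $\nabla u(x)$. Its maximizer $y$ therefore satisfies

$$\tfrac14\epsilon^2|y-x|^2\le R^2\le s|y-x|-\tfrac14\epsilon^2|y-x|^2 .$$

Using also the competitor $x+\nabla u(x)/(2C_2)$, we obtain

$$\epsilon^2|y-x|\le2\min\{s,\epsilon R\},\qquad s^2/(4C_2)\le R^2\le s^2/\epsilon^2.\tag{8}$$

In particular $|y-x|\le\rho'/2$ and $\lambda s\le S(x)\le(\lambda+1/\epsilon)s$.

Keep $y$ fixed and put $S_y=\sqrt{Q_y}+\lambda|\nabla u|$. By (5) and (8), on $B(x,cs)$ we have $Q_y\ge cs^2$ and $\|D^jQ_y\|\le Cs^{2-j}$ for $j\le4$. So $\log S_y$ satisfies the derivative bounds in (6). Also $S_y\le S$ on that ball, with equality at $x$.

At $x$, (8) and $Lu=-1$ give

$$|P\nabla Q_y|\le2\epsilon R,\qquad LQ_y\ge1-n\epsilon^2-4C_2\epsilon R/s .$$

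By the chain rule,

$$|P\nabla\sqrt{Q_y}|\le\epsilon,\qquad L\sqrt{Q_y}\ge\frac{1-(n+2)\epsilon^2}{2R}-\frac{2C_2\epsilon}{s}.$$

By Lemma 3.2 and the choice of $\lambda$, adding $\lambda L|\nabla u|$ cancels the last term. Since $R\le S$,

$$LS_y\ge\frac{1-(n+2)\epsilon^2}{2S},\qquad|P\nabla S_y|\le\epsilon(1+2nC_2^2).$$

Now (7) yields $L\log S_y(x)\ge1/(4S^2)\ge c/s^2$.

It remains to extend the construction to all regular points. Let $K_1=4(\lambda+1/\epsilon)/\rho_1$. Put $\widetilde S=\max\{S,K_1s^2\}$ where $s<\rho_1$, and $\widetilde S=K_1s^2$ elsewhere. Define $w=\log\widetilde S-K_2u$ with $K_2>0$. Since $\widetilde S$ is comparable to $s$, the difference $w-\log s$ is bounded.

If $\widetilde S(x)>K_1s(x)^2$, then $s(x)<\rho_1/4$, and we take $w_x=\log S_y-K_2u$. Otherwise $s(x)\ge\lambda/K_1$, and we take $w_x=\log(K_1s^2)-K_2u$. In this case the derivatives of $\log s$ are bounded, so (6) holds for large $K_2$ because $Lu=-1$. ∎

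## 4. An OUM for motion by mean curvature.

### 4.1. The update formula.

Set

$$\tau=8\sqrt d\,\bar s\,h,\qquad r=\sqrt{2n\tau},\qquad t_k=k\tau/4,\qquad\ell=2n\Upsilon+1,\qquad\eta=\frac1{16nd\Upsilon}.$$

If $e_1,\dots,e_n$ is an orthonormal basis of the tangent plane at $x$, then $u(x)$ is approximately $\tau$ plus the average of the values $u(x\pm re_i)$. This is the semi-Lagrangian formula of section 2.1. Two things prevent its use in a single pass.

First, the tangent plane is unknown. We look instead for directions in which the values at $x+re$ and $x-re$ balance.

Second, $x\pm re_i$ need not be upwind, because the curvature in the direction $e_i$ may be zero or negative. However, some tangent basis has curvature $H/n$ in each of its directions, and for that basis all $2n$ values are close to $u(x)-\tau$. A rough approximation of this basis is enough, so we try a fixed finite list.

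**Balancing.** Let $W:R^d\to(-\infty,\infty]$ be any function, and let $f,g$ be orthonormal vectors. Choose $e=\pm f$ and $e'=-e$ so that

$$W(x+re)\le W(x-re),\qquad W(x+re')\ge W(x-re').\tag{9}$$

Bisect the half circle from $e$ to $e'$ through $g$. The midpoint satisfies at least one of the inequalities (9), and it replaces the corresponding endpoint. Repeat until $|e-e'|\le h^2$. Return $e$, a unit vector $g'\perp e$ in the plane of $f$ and $g$, and the value

$$a=\max_\pm\ \min\{W(x\pm re),W(x\pm re')\}.$$

By (9), each of these two minima is at most the maximum taken with the opposite sign. Hence, for *each* sign,

$$\min\{W(x\pm re),W(x\pm re')\}\le a\le\max\{W(x\pm re),W(x\pm re')\}.\tag{10}$$

No continuity of $W$ is needed.

**The update.** Fix a set $\mathcal F$ of $O(\Upsilon^{d(d-1)/2})$ orthonormal bases of $R^d$ such that every orthonormal basis is, vector by vector, within $\eta$ of one of them. Given $(f_1,\dots,f_n,g_0)\in\mathcal F$, balance the pair $f_i,g_{i-1}$ for $i=1,\dots,n$ in turn, and call the results $e_i,g_i,a_i$. Then $e_1,\dots,e_n,g_n$ are orthonormal, and

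$$e_i\perp f_j\qquad(i<j\le n).\tag{11}$$

Define

$$V(x)=\min_{\mathcal F}\ \min\Big\{\tau+\frac1n\sum_{i=1}^na_i,\ \ \ell\tau+\min_ia_i\Big\}.\tag{12}$$

### 4.2. The algorithm.

As in [22], nodes are *Far*, *Considered*, or *Accepted*. Two nodes are adjacent if their distance is $h$. Nodes are accepted in stages, as in Dial's algorithm [12].

1. Label the nodes outside $\Omega$ *Accepted*, with $U=0$. Label their neighbors in $\Omega$ *Considered* and all other nodes *Far*. Set $k=1$.
2. On each half-open grid cell whose vertices were all *Accepted* before stage $k$, let $W$ be the multilinear interpolant of $U$. Elsewhere let $W=\infty$. Put the *Considered* nodes in a queue and call them *old*.
3. Remove a node $x$ from the queue and compute $V(x)$ by (12). If $x$ is old, replace $V(x)$ by $\min\{V(x),t_k\}$.
4. If $V(x)\le t_k$, label $x$ *Accepted* and set $U(x)=V(x)$; then label its *Far* neighbors *Considered* and append them to the queue.
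5. If the queue is not empty, return to 3.
6. If *Considered* nodes remain, increase $k$ by one and return to 2.

**Lemma 4.1** (Computational complexity). *The algorithm accepts every node, updates each node at most twice, and uses $O(|\mathcal F|M\log M)$ operations.*

Here arithmetic operations, square roots, comparisons, and grid lookups have unit cost.

*Proof.* A node that is not accepted at its first update is old in the next stage, and old nodes are always accepted. A node is *Far* only if none of its neighbors is *Accepted*, so the algorithm stops only when all nodes are accepted. If each node stores its stage of acceptance, evaluating $W$ at a point costs $O(1)$. An update consists of $n|\mathcal F|$ bisections, each with $O(\log(1/h))=O(\log M)$ steps. ∎

*Remark* 4.2 (A comment on monotonicity). The update (12) need not be monotone, since the bisections depend on the data. As in [22], $U$ is defined by the algorithm rather than by a fixed discrete system. The substitute for monotonicity is (10), which permits comparison with smooth functions.

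## 5. Proof of convergence.

We trap $U$ between two barriers $\psi^-<u<\psi^+$. The constants are chosen in the following order: first $C_*$, then a large $N$, then a large $N'$, and finally $h$ is taken small. The constants $c$ and $C$ do not depend on $N$, $N'$, or $h$.

### 5.1. Barriers.

**Definition 5.1.** Let $\sigma=\pm1$. A function $\phi\in C^4(B(x,2r))$ is a *$\sigma$-test function at $x$* if, with $s_\phi=|\nabla\phi(x)|$,

$$s_\phi\ge Nr,\qquad\|T_\phi(x)\|\le2\Upsilon,\qquad\sigma\big(\mathcal H[\phi](x)-1\big)\ge N\tau/s_\phi^2,\tag{13}$$

and, throughout the ball,

$$|\nabla\phi|\le2\bar s,\qquad\|D^j\phi\|\le C_*s_\phi^{2-j}\quad(j=2,3,4).\tag{14}$$

**Lemma 5.2** (Barriers). *There is $C_*$ such that the following holds for every $N$, for $\delta=N'r$ with $N'$ large enough, and for small $h$. There are functions $\psi^\sigma$ on $\Omega'$, $\sigma=\pm1$, with*

$$(\ell+2)\tau\le\sigma(\psi^\sigma-u)\le C\delta^2\log(1/h),\tag{15}$$

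*such that at each $x\in\Omega$ one of two alternatives holds.*

(I) *There is a $\sigma$-test function $\phi$ at $x$ with $\phi(x)=\psi^\sigma(x)$ and $\sigma(\phi-\psi^\sigma)\ge0$ on $B(x,2r)$.*

(II) *We have $\sigma=-1$, and for some $y$ with $|y-x|\le\delta$,*

$$\psi^-(z)\ge\psi^-(x)-\frac{\delta}{4n}\big(|z-y|-\delta\big)_+\qquad\text{on }B(x,2r).$$

*Proof.* We use Lemma 3.3 where the stencil resolves the front, and parallel surfaces at distance $\delta$ near the singularities.

(i) *Construction.* Let $\kappa=K\delta^2$, $s_1=\Gamma\sqrt\kappa$, and $s_2=\exp(2C_w+3)\,s_1$. Here $\Gamma\ge1$ is a constant fixed in part (ii). Define

$$\chi_1=\kappa\,(w-\log s_1-C_w-1),\qquad\chi_2(x)=\max_{|y-x|\le\delta}\sigma\big(u(x)-u(y)\big),$$

with $\chi_1=-\infty$ where $s=0$. Then $\chi_1<0$ where $s\le s_1$, and $\chi_1\ge2\kappa$ where $s\ge s_2$.

For small $h$, the set $\{s\le2s_2\}$ stays a fixed distance from $\partial\Omega$. On this set

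$$0\le\chi_2\le2\delta s_2+C_2\delta^2/2\le\kappa,$$

provided $K\ge1$ is large in terms of $\Gamma,C_w,C_2$. Put $\chi=\max\{\chi_1,\chi_2\}$ on this set and $\chi=\chi_1$ elsewhere. Then $0\le\chi\le C\kappa\log(1/h)$. Hence (15) holds for

$$\psi^\sigma=u+\sigma(c_0-\chi),\qquad c_0=(\ell+2)\tau+\sup\chi .$$

(ii) *Suppose that $\chi(x)=\chi_1(x)$.* Then $s=s(x)>s_1$, so $\mu=\kappa/s^2\le\Gamma^{-2}$, and $B(x,2r)\subset B(x,cs)$ for large $N'$. Let $\phi$ be $u-\sigma\kappa w_x$ plus the constant that makes $\phi(x)=\psi^\sigma(x)$. Since $w_x\le w$ and $\chi_1\le\chi$, we have $\sigma(\phi-\psi^\sigma)\ge0$.

By (6), $\|D^j(\phi-u)\|\le C\mu s^{2-j}$ for $1\le j\le4$. For a sufficiently large constant $\Gamma$ and small $h$, it follows that $s_\phi$ is comparable to $s$, that (14) holds, that $\|T_\phi(x)\|\le2\Upsilon$, and that

$$\sigma(\mathcal H[\phi](x)-1)\ge\kappa Lw_x(x)-C\mu^2\ge c\mu .$$

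Since $s^2\ge\kappa\ge(N'r)^2$, (13) holds for large $N'$. This is (I).

(iii) *Suppose that $\chi(x)=\chi_2(x)>\chi_1(x)$.* Then $s(x)<s_2$, so $B(x,2r)\subset\{s\le2s_2\}$. Let $y$ minimize $\sigma u$ over the closed ball $B(x,\delta)$. By the definition of $\chi_2$,

$$\sigma\psi^\sigma(z)\le\sigma u(y')+c_0\qquad\text{if }z\in B(x,2r),\ |y'-z|\le\delta,\tag{16}$$

with equality for $z=x$ and $y'=y$. From now on write $s=s(y)$.

If $s\le\delta/(8n)$, then $\sigma=-1$, because (P5) gives $s\ge\delta/n$ at a minimum of $u$. Take $y'$ to be the point of the closed ball $B(z,\delta)$ nearest to $y$. Its distance from $y$ is $D=(|z-y|-\delta)_+\le2r$, so

$$u(y')\ge u(y)-(s+C_2r)D\ge u(y)-\delta D/(4n)$$

for large $N'$. With (16), this gives (II).

If $s>\delta/(8n)$, then $y=x-\sigma\delta\nu$, where $\nu=\nabla u(y)/s$. Put $T=T_u(y)$, $\gamma=1/(32n\Upsilon)$, and

$$v(z)=\frac{\nu+\gamma T(z-x)/s}{|\nu+\gamma T(z-x)/s|},\qquad\phi(z)=u\big(z-\sigma\delta v(z)\big)+\sigma c_0 .$$

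By (16), $\phi$ touches $\psi^\sigma$ as required in (I). The $j$th derivative of $z\mapsto z-\sigma\delta v(z)$ is bounded by $Cs^{1-j}$. This map sends $B(x,2r)$ into $B(y,Cr)$, where $|\nabla u|$ is comparable to $s$ if $N'$ is large. Also $\nabla\phi(x)=s\nu$. Thus $s_\phi=s\ge Nr$, and (14) follows from (5).

For a tangent vector $b$ we have $Dv(x)b=\gamma Tb/s$ and $\nu\cdot D^2v(x)[b,b]=-\gamma^2|Tb|^2/s^2$. With $\mu=\gamma\delta/s\le1/(4\Upsilon)$, the chain rule gives

$$T_\phi(x)=T-\sigma\mu(2-\gamma)T^2+\mu^2T^3 .$$

By (P2), $\|T_\phi(x)\|\le2\Upsilon$. Moreover,

$$\sigma(\mathcal H[\phi](x)-1)\ge\mu\big(2-\gamma-\tfrac14\big)\operatorname{tr}T^2\ge\frac\mu n\ge\frac{\gamma\delta^2}{8n^2s^2}.$$

This proves (13) for large $N'$. ∎

### 5.2. Consistency.

Let $\phi$ be a $\sigma$-test function at $x$. Write $\nu=\nabla\phi(x)/s_\phi$, $T=T_\phi(x)$, and $\xi=\tau^2/s_\phi^2$. By (13) and (14),

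$$h^2\le C\xi,\qquad\xi\le\tau/N^2.$$

For a unit vector $e$, let $m^-(e)\le m^+(e)$ be the two numbers $\phi(x\pm re)$.

**Lemma 5.3** (Consistency). *For large $N$, every unit vector $e$, and all orthonormal $e_1,\dots,e_n$,*

$$m^-(e)-C\xi\le\phi(x)+n\tau T[e,e]\le m^+(e)+C\xi,\tag{17}$$

$$\frac1n\sum_im^-(e_i)-C\xi\le\phi(x)-\tau\mathcal H[\phi](x)\le\frac1n\sum_im^+(e_i)+C\xi.\tag{18}$$

*Moreover, if $m^-(e)\ge\phi(x)-(\ell+1)\tau$, then $|e\cdot\nu|\le\eta$.*

*Proof.* Let $\theta=|e\cdot\nu|$ and $\omega=(m^+(e)-m^-(e))/2$. Taylor's formula and (14) give

$$m^\pm(e)=\phi(x)+n\tau T[e,e]\pm\omega+O(\tau\theta+\xi),\qquad\omega\ge rs_\phi\theta-Cr^3/s_\phi .$$

The second estimate implies

$$\tau\theta\le\omega/N+C\xi.\tag{19}$$

For large $N$, therefore,

$$m^-(e)+\omega/2-C\xi\le\phi(x)+n\tau T[e,e]\le m^+(e)-\omega/2+C\xi.\tag{20}$$

This contains (17). Under the hypothesis of the last assertion, (20) gives $\omega\le C\tau$, and then (19) gives $\theta\le C/N\le\eta$.

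Finally, let $g$ be a unit vector orthogonal to all the $e_i$. Then

$$\sum_iT[e_i,e_i]=-\mathcal H[\phi](x)-T[g,g],\qquad|T[g,g]|\le2\Upsilon\sum_i(e_i\cdot\nu)^2 .$$

Average (20) over the $e_i$. By (19), the terms $\omega/2$ absorb $\tau T[g,g]$ up to $C\xi$. This proves (18). ∎

We also use two direct consequences of (14). On a grid cell meeting the sphere $|z-x|=r$, the oscillation of $\phi$ is at most $2\bar s\sqrt d\,h=\tau/4$, and the error of its multilinear interpolant is at most $Ch^2$.

### 5.3. No value is too small.

**Lemma 5.4.** *We have $U\ge\psi^-$ on $X\cap\Omega'$.*

*Proof.* Outside $\Omega$ we have $\psi^-<u\le0=U$. Suppose that the claim holds for the nodes accepted before stage $k$, and let $x$ be updated in stage $k$. Consider any basis in $\mathcal F$.

In case (I), $W\ge\phi-Ch^2$ on the sphere $|z-x|=r$. Using (10) with the sign that gives $m^+$, we get $a_i\ge m^+(e_i)-Ch^2$. By (18), (13), and (17),

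$$\tau+\frac1n\sum_ia_i\ge\phi(x)+(N-C)\xi,\qquad\ell\tau+a_i\ge\phi(x)+\tau-C\xi .$$

For large $N$, both right sides are at least $\phi(x)=\psi^-(x)$.

In case (II), choose the sign for which $\pm e_i\cdot(x-y)\le0$. Then $|x\pm re_i-y|\le\delta+r^2/(2\delta)$. Since $h=o(r^2/\delta)$, all the nodes used in (10) for this sign lie within $\delta+r^2/\delta$ of $y$. Hence $a_i\ge\psi^-(x)-r^2/(4n)\ge\psi^-(x)-\tau$.

In both cases, (12) is at least $\psi^-(x)$.

If $x$ is old, it has a neighbor $x'$ accepted before stage $k$, and $\psi^-(x')\le U(x')\le t_{k-1}$. Each of (I) and (II) gives $\psi^-(x)\le\psi^-(x')+\tau/4\le t_k$. So the truncation in step 3 preserves the bound. ∎

### 5.4. No node is accepted too late.

**Lemma 5.5.** *Every node $x\in\Omega$ with $\psi^+(x)\le t_k$ is accepted by the end of stage $k$, and $U(x)\le\psi^+(x)$.*

*Proof.* By (15), $\psi^+\ge(\ell+2)\tau$ in $\Omega$, so there is nothing to prove for $k=0$. Assume the statement for $k-1$. We treat the nodes with $t_{k-1}<\psi^+(x)\le t_k$ in increasing order of $\psi^+$. If $x$ was accepted before stage $k$, then $U(x)\le t_{k-1}<\psi^+(x)$. Suppose that it was not, and let $\phi\ge\psi^+$ be the test function from (I).

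(i) *The node is updated in stage $k$.* Some neighbor $x'$ satisfies

$$\psi^+(x')\le\phi(x')\le\phi(x)-Nrh/\sqrt d+Ch^2<\psi^+(x).$$

Either $x'\notin\Omega$, or $x'$ is accepted by the end of stage $k$ by induction. So $x$ is in the queue during stage $k$. It remains to show that (12) is at most $\phi(x)$.

(ii) *Upwind values are available.* Let $|z-x|=r$ and $\phi(z)\le\phi(x)-\tau/2$. Each vertex $z'$ of the cell of $z$ has $\psi^+(z')\le\phi(z')\le t_{k-1}$. Whether or not $z'\in\Omega$, it was therefore accepted before stage $k$, with $U(z')\le\max\{\phi(z'),0\}$. If $\phi(z)\ge\tau/4$, then $\phi\ge0$ at all these vertices. Otherwise $U\le\tau/2$ at all of them. Thus

$$W(z)\le\max\{\phi(z)+Ch^2,\tau\}.$$

Using (10) with the sign that gives $m^-$, we conclude that

$$m^-(e_i)\le\phi(x)-\tfrac23\tau\quad\Longrightarrow\quad a_i\le\max\{m^-(e_i)+Ch^2,\tau\}.\tag{21}$$

(iii) *Choice of the basis.* There is an orthonormal basis $b_1,\dots,b_n$ of $\nu^\perp$ with

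$$T[b_i,b_i]=\operatorname{tr}T/n\le-1/n .$$

To find it, choose $b_1$ by the intermediate value theorem and repeat in its orthogonal complement. Put $b_d=\nu$, and consider a basis in $\mathcal F$ within $\eta$ of $(b_1,\dots,b_d)$.

If $m^-(e_i)\le\phi(x)-(\ell+1)\tau$ for some $i$, then (21) and $\phi(x)\ge(\ell+2)\tau$ give $\ell\tau+a_i\le\phi(x)$, and we are done. We may therefore assume that

$$m^-(e_i)>\phi(x)-(\ell+1)\tau\ge\tau\qquad\text{for all }i.\tag{22}$$

(iv) *All the balanced directions are upwind.* Put $e_d=g_n$. By (11), (22), and the last assertion of Lemma 5.3, the entries of the orthogonal matrix $(e_i\cdot b_j)$ above the diagonal are at most $\eta$ in absolute value.

When an orthogonal matrix is split into four blocks with square diagonal blocks, the two off-diagonal blocks have equal Frobenius norms. Splitting just before row $i$, we find

$$\sum_{j\ne i}(e_i\cdot b_j)^2\le(d^2/4+d)\eta^2\le d^2\eta^2 .$$

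So the sine of the angle between $e_i$ and $b_i$ is at most $d\eta$, and

$$T[e_i,e_i]\le-\frac1n+2\|T\|d\eta\le-\frac3{4n}\qquad(i\le n).$$

By (17), $m^-(e_i)\le\phi(x)-\frac34\tau+C\xi\le\phi(x)-\frac23\tau$. Now (21) and (22) give $a_i\le m^-(e_i)+Ch^2$ for every $i$. By (18) and (13),

$$V(x)\le\tau+\frac1n\sum_ia_i\le\phi(x)-(N-C)\xi\le\phi(x).\qquad∎$$

### 5.5. The error estimate.

**Theorem 5.6.** *Let $\Omega\subset R^d$, $d\ge2$, be a bounded domain whose boundary is smooth and has positive mean curvature. Let $u$ be the viscosity solution of (2), and let $\bar s,\Upsilon$ be as in section 3.1. There are $C,h_0>0$, depending only on $\Omega,\bar s,\Upsilon$, such that for $h\le h_0$ the algorithm of section 4 updates each node at most twice, stops after at most $CM\log M$ operations, and returns values with*

$$|U(x)-u(x)|\le C\,h\log(1/h)\qquad\text{for all }x\in X\cap\Omega .$$

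*Proof.* The cost is given by Lemma 4.1. Fix $N$ as large as Lemmas 5.3–5.5 require, and then $N'$ as in Lemma 5.2. Lemmas 5.4 and 5.5 give $\psi^-\le U\le\psi^+$. Since $\delta^2=O(h)$, the estimate follows from (15). ∎

## 6. Conclusions.

Among the equations (1), those with monotone causal schemes are exactly the front propagation laws whose speed is nondecreasing in the curvature. For mean curvature flow of a smooth, strictly mean convex boundary, a single pass computes the whole evolution, singularities included. It has the operation count of the Fast Marching Method and is first-order accurate up to a logarithm.

The parameters of the algorithm are explicit, but the constant in the error bound is not, since it rests on compactness arguments. We report no computational experiments, and the list $\mathcal F$ was chosen for the proof rather than for economy. We do not know whether the logarithm in the error is necessary. It also remains open whether the other speed laws of Theorem 2.2 admit the same cost and accuracy.

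## REFERENCES

Results in [3, 10, 15] are numbered as in the arXiv versions.

[1] L. Alvarez, F. Guichard, P.-L. Lions, and J.-M. Morel, *Axioms and fundamental equations of image processing*, Arch. Rational Mech. Anal., 123 (1993), pp. 199–257.

[2] B. Andrews, *Noncollapsing in mean-convex mean curvature flow*, Geom. Topol., 16 (2012), pp. 1413–1418.

[3] T. Bourni, M. Langford, and S. Lynch, *Collapsing and noncollapsing in convex ancient mean curvature flow*, J. Reine Angew. Math., 801 (2023); arXiv:2106.06339.

[4] R. Buckdahn, P. Cardaliaguet, and M. Quincampoix, *A representation formula for the mean curvature motion*, SIAM J. Math. Anal., 33 (2001), pp. 827–846.

[5] J. Calder and W. Lee, *Monotone discretizations of levelset convex geometric PDEs*, arXiv:2310.08450.

[6] J. Calder and C.K. Smart, *The limit shape of convex hull peeling*, Duke Math. J., 169 (2020), pp. 2079–2124.

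[7] E. Carlini, M. Falcone, and R. Ferretti, *Convergence of a large time-step scheme for mean curvature motion*, Interfaces Free Bound., 12 (2010), pp. 409–441.

[8] E. Carlini and R. Ferretti, *A semi-Lagrangian approximation of min–max type for the stationary mean curvature equation*, in Numerical Mathematics and Advanced Applications, Springer, Berlin, 2008.

[9] F. Catté, F. Dibos, and G. Koepfler, *A morphological scheme for mean curvature motion and applications to anisotropic diffusion and motion of level sets*, SIAM J. Numer. Anal., 32 (1995), pp. 1895–1909.

[10] T.H. Colding and W.P. Minicozzi II, *Differentiability of the arrival time*, Comm. Pure Appl. Math., 69 (2016), pp. 2349–2363; arXiv:1501.07899.

[11] K. Deckelnick, *Error bounds for a difference scheme approximating viscosity solutions of mean curvature flow*, Interfaces Free Bound., 2 (2000), pp. 117–142.

[12] R.B. Dial, *Algorithm 360: Shortest-path forest with topological ordering*, Comm. ACM, 12 (1969), pp. 632–633.

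[13] L.C. Evans and J. Spruck, *Motion of level sets by mean curvature* I, J. Differential Geom., 33 (1991), pp. 635–681.

[14] J. Fuchs and T. Laux, *Strong convergence of the thresholding scheme for the mean curvature flow of mean convex sets*, arXiv:2201.00413.

[15] R. Haslhofer and B. Kleiner, *Mean curvature flow of mean convex hypersurfaces*, Comm. Pure Appl. Math., 70 (2017), pp. 511–546; arXiv:1304.0926.

[16] R.V. Kohn and S. Serfaty, *A deterministic-control-based approach to motion by curvature*, Comm. Pure Appl. Math., 59 (2006), pp. 344–407.

[17] R.V. Kohn and S. Serfaty, *A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations*, Comm. Pure Appl. Math., 63 (2010), pp. 1298–1350.

[18] J.-M. Mirebeau, *Efficient fast marching with Finsler metrics*, Numer. Math., 126 (2014), pp. 515–557.

[19] J.-M. Mirebeau, *Riemannian fast-marching on Cartesian grids, using Voronoi's first reduction of quadratic forms*, SIAM J. Numer. Anal., 57 (2019), pp. 2608–2655.

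[20] J.-M. Mirebeau and Y. Mouheb, *A narrow band method for non-causal discretizations of anisotropic eikonal equations, with adaptive width, sub- and super-solution construction, and quasi-linear complexity*, arXiv:2611.17947.

[21] J.A. Sethian, *A fast marching level set method for monotonically advancing fronts*, Proc. Nat. Acad. Sci. USA, 93 (1996), pp. 1591–1595.

[22] J.A. Sethian and A. Vladimirsky, *Ordered upwind methods for static Hamilton–Jacobi equations: Theory and algorithms*, SIAM J. Numer. Anal., 41 (2003), pp. 325–363.

[23] H.M. Soner and N. Touzi, *A stochastic representation for mean curvature type geometric flows*, Ann. Probab., 31 (2003), pp. 1145–1165.

[24] J.N. Tsitsiklis, *Efficient algorithms for globally optimal trajectories*, IEEE Trans. Automat. Control, 40 (1995), pp. 1528–1538.

[25] A. Vladimirsky, *Label-setting methods for multimode stochastic shortest path problems on graphs*, Math. Oper. Res., 33 (2008), pp. 821–838.
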